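\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Exact Scaling Laws for Nesterov Acceleration\\ in Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov acceleration is a standard way of speeding up gradient descent. For a quadratic problem with power-law eigenvalues and spectral dimension $\omega$, and for the momentum $1-2\rho/(k+2\rho-1)$, \citet{bach} conjectured an explicit asymptotic equivalent of the function values, of order $k^{-\min\{2\omega,\omega+\rho\}}$ with an extra logarithm when $\omega=\rho$, and proved it for $\rho=1$. We prove the conjecture for all real $\rho>0$. The same equivalent holds for every summable perturbation of the momentum, including Nesterov's original sequence, for all stepsizes below $4/(3L)$, and for a larger class of spectra. We then determine what the spectral dimension alone implies. It gives the equivalent when $\omega<\rho$, while for $\omega\ge\rho$ it only gives it along a set of iterations of density one. Conversely, for $\omega\neq\rho$, the equivalent forces the spectral dimension to exist. Finally, we show that the oscillations of the heavy-ball method on power-law spectra vanish exactly when $\omega\le\rho$.
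\end{abstract}

\section{Introduction}

On a quadratic problem in infinite dimension, first-order methods typically converge as a power of the number $k$ of iterations. This power is governed by the spectral dimension $\omega$, which measures how much of the initial error is carried by small eigenvalues \citep{berthier,velikanov}. Bounds identify the exponent. An asymptotic equivalent also gives the constant, and it shows that the performance eventually stops oscillating. For momentum methods this last point is delicate, since the contribution of each small eigenvalue oscillates forever.

Using $z$-transforms, \citet[Section 4.2]{bach} conjectured such an equivalent for Nesterov acceleration with momentum $1-2\rho/(k+2\rho-1)$, for eigenvalues and initial coordinates that are exact powers of their index. He proved the case $\rho=1$, which is the recursion of \citet{flammarion} and has an elementary closed form. For other values, the evidence consists of symbolic expansions of the $z$-transform for small integers $\rho$, without the Tauberian conditions needed to return to the sequence, and of simulations.

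The conjectured exponents appear as upper bounds under source conditions in the work of \citet{neubauer} for $\rho=1$ and of \citet{kindermann} for all $\rho>0$. The latter expresses the iterates through Gegenbauer polynomials. For $\rho=3/2$, average-case rates were derived by \citet{paquette} for the Marchenko--Pastur law and by \citet{cunha} for densities with power-law edges. These results do not give equivalents for discrete spectra. They also rely on explicit polynomials, which are not known for the original momentum sequence of \citet{nesterov}.

In this paper, we work directly with the recursion. We approximate its solution uniformly in the eigenvalue, and this reduces the problem to the study of one oscillatory integral.

\paragraph{Contributions and paper outline.}
Section~\ref{sec:review} collects the classical results that we use. The rest is organized as follows.
\begin{itemize}
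\item In Section~\ref{sec:scalar}, we give uniform asymptotics for scalar recursions whose momentum is $1-2\rho/k$ up to a summable error.
\item In Section~\ref{sec:nesterov}, we obtain our main result, Proposition~\ref{prop:main}. It proves the conjecture for all real $\rho>0$ and all $\omega>0$, and extends it to all these momentum sequences, to larger stepsizes, and to more general spectra.
\item In Section~\ref{sec:dimension}, we assume only that the spectral dimension exists. For $\omega\ge\rho$, the equivalent then holds for most iterations but can fail for infinitely many. For $\omega>\rho$, the remainder terms allowed in Proposition~\ref{prop:main} are sharp. We also prove a converse.
\item In Section~\ref{sec:hb}, we treat the heavy-ball method, for which \citet[Section 4.1]{bach} left the existence of equivalents open.
\end{itemize}

\section{Review of classical tools}
\label{sec:review}

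We write $\ii^2=-1$. The letter $C$ denotes constants that may change from line to line, and that depend neither on the iteration nor on the eigenvalue.

\subsection{Bessel functions}

For $\rho>0$, we define
\[
\Lambda(t)=\Gamma(\rho+\tfrac12)\Big(\frac2t\Big)^{\rho-1/2}J_{\rho-1/2}(t),
\qquad
\kappa=\frac{\Gamma(2\rho)^2}{2^{2\rho-1}\Gamma(\rho)^2}=\frac{2^{2\rho-1}\Gamma(\rho+\frac12)^2}{\pi}.
\]
The function $\Lambda$ is entire and solves $\Lambda''+\frac{2\rho}{t}\Lambda'+\Lambda=0$, with $\Lambda(0)=1$ and $\Lambda'(0)=0$. This is the continuous-time model of acceleration of \citet{su}. From $J_a(t)=\sqrt{2/(\pi t)}\,[\cos(t-\frac{a\pi}2-\frac\pi4)+O(1/t)]$ and $(t^{-a}J_a)'=-t^{-a}J_{a+1}$ \citep[Sections 7.21 and 3.2]{watson}, we get
\begin{equation}
\label{eq:hankel}
\lim_{t\to+\infty}t^\rho e^{-\ii t}\big[\Lambda(t)-\ii\Lambda'(t)\big]=\sqrt{2\kappa}\,e^{-\ii\pi\rho/2}.
\end{equation}
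The Weber--Schafheitlin formula \citep[Section 13.41]{watson} states that, for $0<\re z<2a+1$,
\[
\int_0^{+\infty}J_a(t)^2t^{-z}dt=\frac{\Gamma(z)\Gamma(a+\frac{1-z}2)}{2^z\,\Gamma(\frac{1+z}2)^2\,\Gamma(a+\frac{1+z}2)}.
\]
With $a=\rho-\frac12$, $z=2\rho-2s$, and the duplication formula, it gives, for $0<\re s<\rho$,
\begin{equation}
\label{eq:mellin}
M(s):=\int_0^{+\infty}\Lambda(\sqrt x)^2x^{s-1}dx=\kappa\,\frac{\sqrt\pi\,\Gamma(s)\Gamma(\rho-s)}{\Gamma(\rho+\frac12-s)\Gamma(2\rho-s)}.
\end{equation}
In particular, $M$ has no zero in this strip.

\subsection{Exponential sums}

As \citet[Appendix B]{bach} did for $\rho=1$, we handle discrete spectra with the method of van der Corput.

\begin{theorem}[{\citealp[Theorems 5.9, 5.11 and 5.13]{titchmarsh}}]
\label{thm:vdc}
Let $r\ge2$ be an integer, and let $f$ be a real function of class $C^r$ on an interval $I$ of length $N\ge1$, with $0<\mu\le|f^{(r)}|\le A\mu$. Then, with $C$ depending only on $r$ and $A$,
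\[
\Big|\sum_{i\in I\cap\mathbb Z}e^{2\pi\ii f(i)}\Big|\le C\Big(N\mu^{1/(2^r-2)}+N^{1-2^{2-r}}\mu^{-1/(2^r-2)}\Big).
\]
\end{theorem}

For $\alpha>0$, we call a smooth real function $g$ \emph{$\alpha$-regular} if there is $b>0$ such that $g^{(r)}(x)\sim\frac{d^r}{dx^r}(bx^{-\alpha/2})$ when $x\to+\infty$, for every $r\ge0$.

\begin{lemma}[Cancellation]
\label{lem:sum}
Let $g$ be $\alpha$-regular, $\eps\in(0,1)$ and $A>1$. When $k\to+\infty$, we have $\sum_{N<i\le N'}e^{2\ii kg(i)}=o(N)$, uniformly over $k^\eps\le N^\alpha\le k^{2-\eps}$ and $N\le N'\le AN$.
\end{lemma}
\begin{proof}
We may assume $N'\ge N+1$. Let $F=kN^{-\alpha/2}$, so that $k^{\eps/2}\le F\le N^{\alpha/\eps}$. Let $r\ge2$ be the smallest integer such that $\mu:=FN^{-r}\le N^{-1/2}$. It takes finitely many values. On $[N,AN]$, the $r$-th derivative of $kg/\pi$ is of exact order $\mu$, and the first term in Theorem~\ref{thm:vdc} is $o(N)$. If $r=2$, the second term is $O(NF^{-1/2})=o(N)$. If $r\ge3$, minimality gives $\mu>N^{-3/2}$, and the second term is $o(N)$ because $\frac{3}{2(2^r-2)}<2^{2-r}$.
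\end{proof}

\subsection{Abelian and Tauberian arguments}

The following form of dominated convergence lets us go from spectral measures to performance.

\begin{lemma}[Rescaled measures]
\label{lem:scale}
Let $\sigma_n$ be positive measures on $(0,+\infty)$ that converge vaguely to $\sigma_\infty$ and satisfy $\sigma_n((0,x])\le Cx^\omega$ for all $x$. Let $f_n$ be measurable functions that converge locally uniformly on $(0,+\infty)$ to a continuous function $f$, with $|f_n(x)|\le C\min\{x^{-a},x^{-b}\}$ for some $a<\omega<b$. Then $\int f_nd\sigma_n\to\int fd\sigma_\infty$.
\end{lemma}
\begin{proof}
The interval $(2^j,2^{j+1}]$ contributes at most $C\min\{2^{j(\omega-a)},2^{j(\omega-b)}\}$, uniformly in $n$, and this is summable over $j\in\mathbb Z$. We can thus insert a continuous cutoff with compact support, and use vague convergence.
\end{proof}

For the opposite direction, we use Wiener's theorem \citep[see][Chapter II]{korevaar}.

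\begin{theorem}[Wiener]
\label{thm:wiener}
Let $\Psi\in L^1(\rb)$ have a Fourier transform with no real zero. If $h$ is bounded and continuous, and $\int\Psi(s+y)h(y)dy=0$ for all $s\in\rb$, then $h=0$.
\end{theorem}

\section{Scalar momentum recursions}
\label{sec:scalar}

We make a single assumption on the real momentum sequence $(m_k)_{k\ge1}$:
\begin{itemize}
\item[\textbf{(M)}] There is $\rho>0$ such that $m_k=1-\frac{2\rho}k+r_k$, with $\sum_{k\ge1}|r_k|<+\infty$.
\end{itemize}
This covers $m_k=1-\frac{2\rho}{k+2\rho-1}$. It also covers the sequence of \citet{nesterov} and \citet{beck}, namely $m_k=(t_k-1)/t_{k+1}$ with $t_1=1$ and $t_{k+1}=\frac12(1+\sqrt{1+4t_k^2})$. Indeed, $t_k\ge k/2$ and $t_{k+1}=t_k+\frac12+O(1/k)$. Hence $t_k=k/2+O(\log k)$ and $m_k=1-3/k+O(k^{-2}\log k)$, so that $\rho=3/2$.

Nesterov acceleration and the heavy-ball method will both be reduced to the recursion
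\begin{equation}
\label{eq:p}
p_{k+1}=\big(1-4s_k\sin^2\tfrac\phi2\big)p_k+m_k(p_k-p_{k-1}),\qquad k\ge1,
\end{equation}
whose behavior is given by the next lemma (proved in Appendix~\ref{app:scalar}).

\begin{lemma}[Uniform asymptotics]
\label{lem:scalar}
Assume \textbf{(M)}. Let $(s_k)_{k\ge1}$ be a real sequence such that $\nu_k=\frac{1+m_k}2-s_k$ satisfies $\sum_k|\nu_k-\nu/k|<+\infty$ for some $\nu\in\rb$. Fix $\phi_0\in(0,\pi/2)$. For $\phi\in(0,\phi_0]$, let $p_k(\phi)$ solve \eq{p} with $p_0=1$, and with either $p_1=1$ or $p_1=1/\cos\phi$. Then:
\begin{itemize}
\item[(a)] $|p_k(\phi)|\le C\min\{1,(k\phi)^{-\rho}\}$ for all $k\ge1$ and all $\phi$.
\item[(b)] For every $T>0$, $\max_{1\le k\le T/\phi}|p_k(\phi)-\Lambda(k\phi)|\to0$ when $\phi\to0$.
\item[(c)] There is a bounded measurable complex function $W$, with $\lim_{\phi\to0}W(\phi)=\sqrt{2\kappa}\,e^{-\ii\pi\rho/2}$, such that, uniformly when $k\phi\to+\infty$,
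\[
(k\phi)^\rho p_k(\phi)=\re\big[W(\phi)e^{\ii\psi_k(\phi)}\big]+o(1),\qquad \psi_k(\phi)=k\phi-\nu\tan(\tfrac\phi2)\log(k\phi).
\]
\item[(d)] If $m_k\ne0$ for all $k\ge2$, then $W$ does not vanish.
\end{itemize}
\end{lemma}

For Gegenbauer polynomials, these statements follow from the formulas of Mehler--Heine and Hilb \citep[Chapter VIII]{szego}, and \citet{aptekarev} derived limits of type (b) from recurrence coefficients. For (c), we use a change of variables that is standard for perturbed difference equations \citep{benzaid}. What we need in addition is uniformity as $\phi\to0$, where the two characteristic roots merge. The limit of $W$ depends only on $\rho$, which is why the constants below do not depend on $(r_k)$.

\section{Nesterov acceleration}
\label{sec:nesterov}

We minimize $F(\eta)=\frac12\langle\eta-\eta_*,H(\eta-\eta_*)\rangle$, where $H$ is a positive semidefinite operator of norm $L$ on a Hilbert space. With a stepsize $\gamma>0$ and $\theta_k=\eta_k-\eta_*$, the iteration is
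\begin{equation}
\label{eq:nesterov}
\theta_{k+1}=(I-\gamma H)\big[\theta_k+m_k(\theta_k-\theta_{k-1})\big],\qquad\theta_1=\theta_0.
\end{equation}
Thus $\theta_k=b_k(\gamma H)\theta_0$ for a polynomial $b_k$, and the performance is
\begin{equation}
\label{eq:perf}
a_k=\frac12\langle\theta_k,H\theta_k\rangle=\int b_k(\lambda)^2d\sigma(\lambda),
\end{equation}
where $2\sigma$ is the spectral measure of $\gamma H$ at the vector $H^{1/2}\theta_0$ (only this vector needs to have finite norm). From now on, $\sigma$ is any finite positive measure on $(0,\gamma L]$, and \emph{we always assume that $\gamma L<4/3$}. The spectral dimension is defined as follows:
\begin{itemize}
\item[\textbf{(A1)}] There are $c>0$ and $\omega>0$ such that $\sigma((0,u])\sim\frac c\omega u^\omega$ when $u\to0^+$.
\end{itemize}
Under \textbf{(A1)}, the measures $\sigma^u(B)=u^{-\omega}\sigma(uB)$ satisfy the assumptions of Lemma~\ref{lem:scale} when $u\to0$, with limit $cx^{\omega-1}dx$. \citet{bach} defines the spectral dimension through the Stieltjes transform of $\sigma$. The two asymptotic conditions are equivalent: his Appendix D gives one direction, and Lemma~\ref{lem:scale} with $f(x)=(1+x)^{-n}$, $n>\omega$, gives the other.

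When $\omega\ge\rho$, we will need more regularity:
\begin{itemize}
\item[\textbf{(A2)}] One of the following conditions holds (each of them implies \textbf{(A1)}):
\begin{itemize}
\item[(i)] $\sigma=\sum_{i\ge1}\sigma_i\delta_{\lambda_i}$, where, for some $\alpha,\ell>0$ and some $\alpha$-regular function $g$,
\[
\lambda_i\sim\ell i^{-\alpha},\qquad\sigma_i\sim c\alpha\ell^\omega i^{-\alpha\omega-1},\qquad\sqrt{\lambda_i}=g(i)+o(i^{-\alpha});
\]
\item[(ii)] near zero, $\sigma$ has a density that is equivalent to $c\lambda^{\omega-1}$;
\item[(iii)] $\sigma((0,u])=\frac c\omega u^\omega\big(1+o(\sqrt u)\big)$.
\end{itemize}
\end{itemize}
In the \emph{power-law model} of \citet{bach}, $\gamma H$ has eigenvalues $\lambda_i=\gamma Li^{-\alpha}$, and $\theta_0$ has coordinates $\Delta i^{-\beta/2}$ in the eigenbasis, with $\beta>1-\alpha$. Then $\sigma_i=\frac12L\Delta^2i^{-\alpha-\beta}$, and (i) holds with $\ell=\gamma L$, $\omega=1+\frac{\beta-1}\alpha$ and $c=\frac{L\Delta^2}{2\alpha(\gamma L)^\omega}$.

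\begin{proposition}[Nesterov acceleration, all $\rho>0$]
\label{prop:main}
Assume \textbf{(M)} and \textbf{(A1)}. If $\omega\ge\rho$, assume also \textbf{(A2)}. Then the sequence defined by \eq{nesterov} and \eq{perf} satisfies $a_k\sim\bar a_k$, where
\begin{equation}
\label{eq:abar}
\bar a_k=c\,\frac{\Gamma(2\rho)^2}{2^{2\rho-1}\Gamma(\rho)^2}\cdot
\begin{cases}
\displaystyle\frac{\sqrt\pi\,\Gamma(\omega)\Gamma(\rho-\omega)}{\Gamma(\rho+\frac12-\omega)\Gamma(2\rho-\omega)}\,\frac1{k^{2\omega}}&\text{if }\omega<\rho,\\[4mm]
\displaystyle\frac{\log k}{k^{2\rho}}&\text{if }\omega=\rho,\\[3mm]
\displaystyle\frac{\Gamma(\omega-\rho)}{k^{\omega+\rho}}&\text{if }\omega>\rho.
\end{cases}
\end{equation}
\end{proposition}

A few comments are in order:
\begin{itemize}
\item The sequence $\bar a_k$ is the one conjectured by \citet{bach}. For $\omega<\rho$, he writes the constant as
\[
c\,\frac{\Gamma(2\rho)^2}{\Gamma(\rho)^2}\frac{\Gamma(\rho-\omega)\Gamma(\omega)}{\Gamma(4\rho-1-2\omega)}\frac{\Gamma(2\rho-\frac12-\omega)}{\Gamma(\rho+\frac12-\omega)}\frac{2^{2\rho-1}}{4^\omega},
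\]
which is the same number, by the duplication formula for $\Gamma(4\rho-1-2\omega)$. The conjecture thus holds, for integer and non-integer $\rho$.
\item The equivalent depends on the momentum only through $\rho$. For example, Nesterov's original method satisfies $a_k\sim\frac{4c}\pi\Gamma(\omega-\frac32)k^{-\omega-3/2}$ when $\omega>3/2$.
\item Under (i) or (ii), the criteria $\langle\theta_k,H^n\theta_k\rangle$ are covered as well. They amount to multiplying $\sigma$ by a power of $\lambda$, which replaces $\omega$ by $\omega+n-1$ (assumed positive).
\end{itemize}

\paragraph{Residual polynomials.} We first apply Lemma~\ref{lem:scalar} to $b_k$, after factoring out $(1-\lambda)^{k/2}$ as in \citet{kindermann}.

\begin{lemma}
\label{lem:b}
Assume \textbf{(M)}. There is $\tau\in(0,1]$ such that, for all $k\ge1$ and $\lambda\in(0,\gamma L]$,
\begin{equation}
\label{eq:bound}
b_k(\lambda)^2\le Ce^{-\tau k\lambda}\min\{1,(k^2\lambda)^{-\rho}\}.
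\end{equation}
Moreover, $b_k(x/k^2)\to\Lambda(\sqrt x)$ uniformly for $x>0$ bounded. Finally, uniformly when $k^2\lambda\to+\infty$ with $k\lambda$ bounded,
\begin{equation}
\label{eq:osc}
b_k(\lambda)^2=\kappa\,(k^2\lambda)^{-\rho}e^{-k\lambda}\big[1+\cos(2k\sqrt\lambda-\pi\rho)+o(1)\big].
\end{equation}
\end{lemma}
\begin{proof}
For $\lambda\le1/2$, write $\lambda=\sin^2\phi$ with $\phi\in(0,\pi/4]$, and $b_k=(\cos\phi)^kp_k$. Then $p_0=1$, $p_1=1/\cos\phi$, and $p_{k+1}=(1+m_k)\cos\phi\,p_k-m_kp_{k-1}$. This is \eq{p} with $s_k=(1+m_k)/2$, so that $\nu=0$. We have $(\cos\phi)^{2k}=(1-\lambda)^k$ and $\sqrt\lambda\le\phi=\sqrt\lambda+O(\lambda^{3/2})$. When $k\to+\infty$ with $k\lambda$ bounded, this gives $(1-\lambda)^k\sim e^{-k\lambda}$ and $k\phi=k\sqrt\lambda+o(1)$. The three claims then follow from (a), (b) and (c) of Lemma~\ref{lem:scalar}.

It remains to show that $b_k$ decays exponentially, uniformly in $\lambda\in[1/2,\gamma L]$. The companion matrices of the recursion converge uniformly to a matrix $B(\lambda)$ with characteristic polynomial $z^2-2(1-\lambda)z+1-\lambda$. Its spectral radius is $\sqrt{1-\lambda}$ if $\lambda\le1$, and $\lambda-1+\sqrt{\lambda(\lambda-1)}$ otherwise. It is less than one, since $\lambda<4/3$. By compactness, there is $j$ such that $\|B(\lambda)^j\|\le1/4$ on the whole interval. Beyond a fixed index, every product of $j$ consecutive companion matrices thus has norm at most $1/2$.
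\end{proof}

\paragraph{Case $\omega<\rho$.} With $u=k^{-2}$, we have $k^{2\omega}a_k=\int b_k(x/k^2)^2d\sigma^u(x)$. On the support of $\sigma^u$, the integrand is at most $C\min\{1,x^{-\rho}\}$, and it tends to $\Lambda(\sqrt x)^2$. Lemma~\ref{lem:scale} gives $k^{2\omega}a_k\to cM(\omega)$. By \eq{mellin}, this proves Proposition~\ref{prop:main} in this case.

\paragraph{Case $\omega\ge\rho$.} The main contribution now comes from the range of \eq{osc}. For $k$ large, we define a probability measure $P_k$ and a number $R_k\in[-1,1]$ by
\[
dP_k(\lambda)=\frac1{Z_k}1_{\lambda>k^{-2}}\,\lambda^{-\rho}e^{-k\lambda}d\sigma(\lambda),\qquad R_k=\int\cos(2k\sqrt\lambda-\pi\rho)\,dP_k(\lambda),
\]
where $Z_k$ is the normalizing constant. For $\eps\in(0,1)$, we also define the window
\[
J_k^\eps=\big(\eps/k,\,1/(\eps k)\big]\ \text{ if }\omega>\rho,\qquad J_k^\eps=\big(k^{\eps-2},\,1/k\big]\ \text{ if }\omega=\rho.
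\]

\begin{lemma}[Reduction to an oscillatory integral]
\label{lem:reduction}
Assume \textbf{(M)}, \textbf{(A1)} and $\omega\ge\rho$. Then $\bar a_k\sim\kappa k^{-2\rho}Z_k$, $\ \lim_{\eps\to0}\liminf_{k\to+\infty}P_k(J_k^\eps)=1$, and
\[
a_k/\bar a_k=1+R_k+o(1).
\]
If $\omega>\rho$, the law of $k\lambda$ under $P_k$ converges to the Gamma distribution with shape $\omega-\rho$.
\end{lemma}
\begin{proof}
If $\omega>\rho$, we apply Lemma~\ref{lem:scale} to $\sigma^{1/k}$ and to $1_{x>1/k}\,h(x)x^{-\rho}e^{-x}$, with $h$ bounded and continuous. This gives $Z_k\sim c\,\Gamma(\omega-\rho)k^{\rho-\omega}$ and the Gamma limit. If $\omega=\rho$, the bound $\sigma((0,u])\le Cu^\rho$, used on dyadic intervals, shows that replacing $e^{-k\lambda}$ by $1_{\lambda\le1/k}$ changes $Z_k$ by $O(1)$. Integrating by parts,
\[
Z_k=\rho\int_{k^{-2}}^{1/k}\sigma((0,u])u^{-\rho-1}du+O(1)\sim c\log k.
\]
In both cases, $\bar a_k\sim\kappa k^{-2\rho}Z_k$.

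Next, consider $\frac1{\bar a_k}\int_{\lambda\notin J_k^\eps}e^{-\tau k\lambda}\min\{1,(k^2\lambda)^{-\rho}\}d\sigma(\lambda)$. By dyadic decomposition, it is at most
\[
C\eps^{\omega-\rho}+C\sum_{j\ge0}(2^j/\eps)^{\omega-\rho}e^{-\tau2^j/\eps}\ \text{ if }\omega>\rho,\qquad C\,\frac{1+\eps\log k}{\log k}\ \text{ if }\omega=\rho,
\]
with $C$ independent of $\eps$. Both bounds vanish when $k\to+\infty$ and then $\eps\to0$. The complement of $J_k^\eps$ is therefore negligible for $P_k$, and also for $a_k/\bar a_k$ by \eq{bound}. On $J_k^\eps$, \eq{osc} holds uniformly, and we integrate it.
\end{proof}

Hence, $a_k\sim\bar a_k$ \emph{if and only if} $R_k\to0$. We show in Appendix~\ref{app:main} that \textbf{(A2)} implies $R_k\to0$, which completes the proof of Proposition~\ref{prop:main}.

\section{Role of the spectral dimension}
\label{sec:dimension}

For gradient descent, the spectral dimension is enough to obtain an equivalent \citep[Section 3]{bach}. For Nesterov acceleration with $\omega\ge\rho$, it gives the following (see Appendix~\ref{app:density} for the proof).

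\begin{proposition}[Equivalent for most iterations]
\label{prop:density}
Assume \textbf{(M)}, \textbf{(A1)} and $\omega\ge\rho$. Then
\[
\limsup_{k\to+\infty}\frac{a_k}{\bar a_k}\le2\qquad\text{and}\qquad\lim_{N\to+\infty}\frac1N\sum_{k=N}^{2N-1}\Big(\frac{a_k}{\bar a_k}-1\Big)^2=0.
\]
In particular, $a_k\sim\bar a_k$ along a set of integers of natural density one.
\end{proposition}

The exceptional iterations cannot be removed, and the factor $2$ is attained.

\begin{proposition}[Resonant spectra]
\label{prop:counter}
Assume \textbf{(M)}. Let $\omega\ge\rho$, $\alpha,c>0$, $\ell\in(0,1)$ and $\sigma_i=c\alpha\ell^\omega i^{-\alpha\omega-1}$. There are eigenvalues $\lambda_i\in(0,\ell]$ such that $\sigma=\sum_i\sigma_i\delta_{\lambda_i}$ satisfies \textbf{(A1)} and:
\begin{itemize}
\item[(a)] $\lambda_i\sim\ell i^{-\alpha}$, and the set of limit points of $a_k/\bar a_k$ is the interval $[0,2]$.
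\end{itemize}
If $\omega>\rho$, they can instead be chosen so that:
\begin{itemize}
\item[(b)] $\sqrt{\lambda_i}=\sqrt\ell\,i^{-\alpha/2}+O(i^{-\alpha})$, $\ \liminf a_k/\bar a_k\le\frac12$ and $\limsup a_k/\bar a_k\ge\frac32$. When $\alpha\le2$, we then also have $\sigma((0,u])=\frac c\omega u^\omega(1+O(\sqrt u))$.
\end{itemize}
\end{proposition}
\begin{proof}
We align the phases at a sparse sequence of iterations $k_1<k_2<\cdots$. Let $x_i=\sqrt\ell\,i^{-\alpha/2}$. For (a), let $I_j=[\log k_j/k_j,\,\log k_j/\sqrt{k_j}]$, and let $(t_j)$ be a dense sequence in $[-1,1]$. For (b), let $I_j=[1/(A\sqrt{k_j}),\,A/\sqrt{k_j}]$ and $t_j=(-1)^j$, where $A$ is such that the Gamma distribution with shape $\omega-\rho$ gives mass more than $3/4$ to $[4/A^2,A^2]$. We take $k_1$ large and $(k_j)$ growing fast enough for the intervals $I_j$ to be disjoint.

If $x_i\in I_j$, we choose $\sqrt{\lambda_i}\in[x_i,x_i+\pi/k_j]$ such that $\cos(2k_j\sqrt{\lambda_i}-\pi\rho)=t_j$. For all other indices, we set $\lambda_i=x_i^2$. Since $k_j\min I_j\to+\infty$, the ratio $\sqrt{\lambda_i}/x_i$ tends to one, and \textbf{(A1)} holds. For $k_1$ large, this ratio is always in $[1,2]$, and $\lambda_i\le\ell$. Thus every atom in
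\[
K_j=\{\lambda:\ 2\min I_j\le\sqrt\lambda\le\max I_j\}
\]
comes from some $x_i\in I_j$, and the integrand of $R_{k_j}$ equals $t_j$ at this atom.

We now use Lemma~\ref{lem:reduction}. In case (a), for every $\eps$, $K_j$ contains $J_{k_j}^\eps$ for $j$ large. Hence $P_{k_j}(K_j)\to1$ and $a_{k_j}/\bar a_{k_j}=1+t_j+o(1)$. In case (b), $P_{k_j}(K_j)\ge3/4$ for $j$ large, so that $t_jR_{k_j}\ge1/2$. Moreover, the displacement is at most $\pi/k_j\le\pi A^2x_i^2$, which is $O(i^{-\alpha})$. Finally, the unperturbed measure $\sigma'=\sum_i\sigma_i\delta_{x_i^2}$ satisfies $\sigma'((0,u])=\frac c\omega u^\omega(1+O(u^{1/\alpha}))$, and $\sigma'((0,u-Cu^{3/2}])\le\sigma((0,u])\le\sigma'((0,u])$. This gives the last claim.
\end{proof}

By (b), when $\omega>\rho$, the remainders $o(i^{-\alpha})$ and $o(\sqrt u)$ in \textbf{(A2)} cannot be replaced by $O(i^{-\alpha})$ and $O(\sqrt u)$. Our next result, proved in Appendix~\ref{app:converse}, shows that \textbf{(A1)} is necessary.

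\begin{proposition}[Converse]
\label{prop:converse}
Assume \textbf{(M)}. Let $c,\omega>0$ with $\omega\ne\rho$, and define $\bar a_k$ by \eq{abar}. If $a_k\sim\bar a_k$, then \textbf{(A1)} holds with the same $c$ and $\omega$.
\end{proposition}

For $\omega<\rho$, the scaling law is thus equivalent to \textbf{(A1)}. For $\omega>\rho$, it is equivalent to \textbf{(A1)} together with $R_k\to0$. Converse results at the level of upper bounds are classical in inverse problems; see \citet{bot} for the continuous-time accelerated flow.

\section{Heavy-ball}
\label{sec:hb}

We now define $a_k$ through \eq{perf} for the iteration
\begin{equation}
\label{eq:hb}
\theta_{k+1}=(I-s_k\gamma H)\theta_k+m_k(\theta_k-\theta_{k-1}),\qquad\theta_1=\theta_0,
\end{equation}
where $\sum_k|s_k-1+s/k|<+\infty$ for some $s\in\rb$. This includes constant stepsizes, and the choice $s_k=\frac k{k+2\rho-1}$ of \citet{bach}.

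\begin{proposition}[Heavy-ball]
\label{prop:hb}
Assume \textbf{(M)} and \textbf{(A1)}. For the iteration in \eq{hb}:
\begin{itemize}
\item[(a)] If $\omega<\rho$, then $a_k\sim\bar a_k$.
\item[(b)] If $\omega=\rho$, then $a_k\sim2\bar a_k$ in the power-law model.
\item[(c)] If $\omega>\rho$ and $m_k\ne0$ for all $k\ge2$, then $k^{2\rho}a_k$ is bounded and has a positive Ces\`aro limit. If $\sigma$ has an atom, then $k^{2\rho}a_k$ does not converge.
\end{itemize}
\end{proposition}
\begin{proof}
With $\phi=2\arcsin(\sqrt\lambda/2)$, which lies in $[\sqrt\lambda,2\arcsin(1/\sqrt3)]\subset(0,\pi/2)$, we have $b_k(\lambda)=p_k(\phi)$. Lemma~\ref{lem:scalar} applies with $\nu=s-\rho$. It gives $b_k(\lambda)^2\le C\min\{1,(k^2\lambda)^{-\rho}\}$ and $b_k(x/k^2)\to\Lambda(\sqrt x)$ locally uniformly. Claim (a) follows from Lemma~\ref{lem:scale}, as in Section~\ref{sec:nesterov}.

For (b), the angle associated with $\lambda_i$ is $g(i)$, where $g(x)=2\arcsin(\sqrt{\gamma L}\,x^{-\alpha/2}/2)$. This function is a convergent power series in $x^{-\alpha/2}$, and it is $\alpha$-regular. Fix $\eps\in(0,1)$. For $k^\eps<i^\alpha\le k^{2-\eps}$, we have uniformly $kg(i)\to+\infty$ and $g(i)\log k\to0$, so that
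\[
\sigma_ib_k(\lambda_i)^2=\frac{c\kappa}{k^{2\rho}}\,\frac\alpha i\,\big[1+\cos(2kg(i)-\pi\rho)+o(1)\big].
\]
The weights $\alpha/i$ sum to $(2-2\eps)\log k+O(1)$. By Lemma~\ref{lem:sum} and summation by parts, the weighted cosines sum to $o(1)$ on each of $O(\log k)$ dyadic blocks. The other indices contribute at most $Ck^{-2\rho}(1+\eps\log k)$ to $a_k$, with $C$ independent of $\eps$. We let $k\to+\infty$ and then $\eps\to0$.

For (c), the function $\phi^{-2\rho}$ is $\sigma$-integrable because $\omega>\rho$. Let $V(\phi)=\frac12W(\phi)^2\phi^{-2\rho}$, which does not vanish. By dominated convergence,
\[
k^{2\rho}a_k=\int|V(\phi)|\,d\sigma+\re\int V(\phi)e^{2\ii\psi_k(\phi)}d\sigma+o(1).
\]
Summation by parts shows that the Ces\`aro means of $e^{\ii(kx+y\log k)}$ tend to zero for all real $y$ and $x\notin2\pi\mathbb Z$. Thus $k^{2\rho}a_k$ has Ces\`aro limit $\int|V|d\sigma>0$. Let $\lambda'$ be an atom, with angle $\phi'$. Since all angles are in $(0,\pi/2)$, the same argument shows that $k^{2\rho}a_ke^{-2\ii\psi_k(\phi')}$ has Ces\`aro limit $\frac12V(\phi')\sigma(\{\lambda'\})\ne0$. This limit would be zero if $k^{2\rho}a_k$ converged.
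\end{proof}

For $\rho=1$, \citet{bach} observed persistent oscillations in simulations when $\omega\ge1$. Proposition~\ref{prop:hb} confirms this for $\omega>1$. For $\omega=1$, it shows that they do vanish in the limit, and that the candidate $c\log k/k^2$ given by his $z$-transform is a true equivalent.

\section{Conclusion}

We have proved the conjectured scaling law for Nesterov acceleration for all $\rho>0$, shown that it is insensitive to summable changes of the momentum, and described how it depends on the spectrum. Some questions are left open:
\begin{itemize}
\item We give no rate for the convergence of $a_k/\bar a_k$. For discrete spectra, the optimal rate would require precise estimates of exponential sums.
\item At the critical value $\omega=\rho$, we have neither a converse nor the sharp remainder terms in \textbf{(A2)}.
\item With additive noise, one would need a version of Lemma~\ref{lem:scalar} for recursions started at an arbitrary iteration.
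\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:scalar}}
\label{app:scalar}

Let $\mu=4\sin^2\frac\phi2=2-2\cos\phi$. The assumptions imply that $s_k\to1$ and $\prod_k\max\{1,|m_k|\}<+\infty$. We study $k\phi$ bounded, then $k\phi$ large, and we match the two ranges.

\paragraph{Bounded values of $k\phi$.} Fix $T>0$ and consider $1\le k\le T/\phi+1$. In this paragraph, constants may depend on $T$. With $d_k=(p_k-p_{k-1})/\phi$, \eq{p} reads
\[
d_{k+1}=m_kd_k-s_k\frac\mu\phi p_k,\qquad p_{k+1}=p_k+\phi d_{k+1}.
\]
Taylor's formula and the differential equation for $\Lambda$ give
\begin{align*}
\Lambda'((k+1)\phi)&=\Big(1-\frac{2\rho}k\Big)\Lambda'(k\phi)-\phi\Lambda(k\phi)+O(\phi^2),\\
\Lambda((k+1)\phi)&=\Lambda(k\phi)+\phi\Lambda'((k+1)\phi)+O(\phi^2).
\end{align*}
We subtract, and use $\mu/\phi=\phi+O(\phi^3)$. The error $E_k=|p_k-\Lambda(k\phi)|+|d_k-\Lambda'(k\phi)|$ satisfies
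\[
E_{k+1}\le(1+C\phi)\max\{1,|m_k|\}E_k+C\big(|r_k||\Lambda'(k\phi)|+\phi|1-s_k|+\phi^2\big).
\]
Since $E_1=O(\phi)$, iterating gives
\begin{equation}
\label{eq:inner}
\max_{1\le k\le T/\phi+1}E_k\le C\Big(\phi+\sum_{1\le k\le T/\phi+1}\big(|r_k||\Lambda'(k\phi)|+\phi|1-s_k|\big)\Big).
\end{equation}
The right-hand side is bounded on $(0,\phi_0]$. It tends to zero with $\phi$: for the terms in $r_k$ by dominated convergence, as $\Lambda'(0)=0$, and for the terms in $s_k$ by Ces\`aro's lemma. This proves (b).

\paragraph{A first-order complex recursion.} We define
\begin{equation}
\label{eq:y}
y_k=\frac{e^{\ii\phi}p_k-p_{k-1}}{\ii\sin\phi}=p_k-\ii\Big(\frac\phi{\sin\phi}d_k-\tan(\tfrac\phi2)p_k\Big),
\end{equation}
so that $p_k=\re y_k$ and $p_k-p_{k-1}=\frac\mu2\re y_k-\sin\phi\,\im y_k$. \eq{p} can be written $p_{k+1}=2\cos\phi\,p_k-p_{k-1}+\xi_k$, with
\[
\xi_k=-(1-m_k)(p_k-p_{k-1})+(1-s_k)\mu p_k=(1-m_k)\sin\phi\,\im y_k+\nu_k\mu\re y_k.
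\]
Therefore $y_{k+1}=e^{\ii\phi}\big[y_k+\xi_k/(\ii\sin\phi)\big]$. Using $\mu/\sin\phi=2\tan\frac\phi2$, this becomes
\[
y_{k+1}=e^{\ii\phi}\big[(1-q_k)y_k+\bar q_k\bar y_k\big],\qquad q_k=\frac{1-m_k}2+\ii\nu_k\tan\tfrac\phi2,
\]
where, in this appendix, bars denote complex conjugates. Let $q=\rho+\ii\nu\tan\frac\phi2$ and $\epsilon_k=k^{-2}+|r_k|+|\nu_k-\nu/k|$. Then $(\epsilon_k)$ is summable, $q$ is bounded, and $q_k=q/k+O(\epsilon_k)$. This estimate and the following ones are uniform in $\phi$. The normalized sequence $w_k=(k\phi)^qe^{-\ii k\phi}y_k$ satisfies
\begin{align*}
w_{k+1}&=\Big(1+\frac1k\Big)^q\big[(1-q_k)w_k+\bar q_k(k\phi)^{q-\bar q}e^{-2\ii k\phi}\bar w_k\big]\\
&=w_k+h_k\bar w_k+O(\epsilon_k|w_k|),\qquad\text{with }h_k=\frac{\bar q}k(k\phi)^{q-\bar q}e^{-2\ii k\phi}.
\end{align*}

\paragraph{Large values of $k\phi$.} The sequence $(h_k)$ is not absolutely summable, but it oscillates. The partial sums of $e^{-2\ii j\phi}$ are bounded by $1/\sin\phi$, and the sequence $(j^{-1+q-\bar q})_{j\ge k}$ tends to zero with total variation $O(1/k)$. By summation by parts, $G_k=\sum_{j\ge k}h_j$ converges, and $|G_k|\le C/(k\phi)$. We choose $T_0\ge1$ such that this bound is at most $1/2$ for $k\phi\ge T_0$.

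For such $k$, let $v_k=w_k+G_k\bar w_k$, so that $\frac12|w_k|\le|v_k|\le\frac32|w_k|$. Since $G_k=h_k+G_{k+1}$,
\[
v_{k+1}-v_k=(w_{k+1}-w_k-h_k\bar w_k)+G_{k+1}(\bar w_{k+1}-\bar w_k)=O\Big(\Big(\epsilon_k+\frac1{k^2\phi}\Big)|v_k|\Big).
\]
The sum of $\epsilon_k+1/(k^2\phi)$ over $k\ge T_0/\phi$ is bounded uniformly in $\phi$. Hence $|v_k|\le C|v_n|$ for $k\ge n\ge T_0/\phi$. Summing the increments, and using $|v_k-w_k|\le C|w_k|/(k\phi)$, we obtain
\begin{equation}
\label{eq:outer}
|w_k-w_n|\le C\Big(\frac1{n\phi}+\sum_{j\ge n}\epsilon_j\Big)|w_n|,\qquad k\ge n\ge T_0/\phi.
\end{equation}

\paragraph{Matching.} By \eq{inner} and \eq{y}, $y_k$ is uniformly bounded for $k\le\lceil T_0/\phi\rceil$. By \eq{outer} with $n=\lceil T_0/\phi\rceil$, $w_k$ is uniformly bounded for larger $k$. This proves (a).

\eq{outer} then shows that $w_k$ has a limit $W(\phi)$, which is bounded and measurable, and that
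\[
|W(\phi)-w_n|\le C\Big(\frac1{n\phi}+\sum_{j\ge n}\epsilon_j\Big),\qquad n\ge T_0/\phi.
\]
The right-hand side tends to zero uniformly when $n\phi\to+\infty$. Since $(n\phi)^\rho p_n=\re[w_ne^{\ii\psi_n(\phi)}]$, we get the expansion in (c). Now fix $T\ge T_0$, take $n=\lceil T/\phi\rceil$, and let $\phi\to0$. By \eq{inner} and \eq{y}, $w_n\to T^\rho e^{-\ii T}[\Lambda(T)-\ii\Lambda'(T)]$. Thus
\[
\limsup_{\phi\to0}\big|W(\phi)-T^\rho e^{-\ii T}[\Lambda(T)-\ii\Lambda'(T)]\big|\le C/T,
\]
with $C$ independent of $T$. Letting $T\to+\infty$ and using \eq{hankel} gives the limit of $W$.

Finally, if $W(\phi)=0$, letting $k\to+\infty$ in \eq{outer} gives $w_n=0$ for $n$ large, that is, $p_n=p_{n-1}=0$. If $m_k\ne0$ for all $k\ge2$, running \eq{p} backwards gives $p_1=0$, which is false. This proves (d).

\section{End of the proof of Proposition~\ref{prop:main}}
\label{app:main}

We assume $\omega\ge\rho$ and \textbf{(A2)}, and we set $f_k(\lambda)=\lambda^{-\rho}e^{-k\lambda+2\ii k\sqrt\lambda}$. By Lemma~\ref{lem:reduction}, it suffices to show that $\int_{J_k^\eps}f_kd\sigma=o(Z_k)$ for each fixed $\eps$. Constants may now depend on $\eps$.

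We split $J_k^\eps$ into intervals $(u,u']$, with $u'=2u$ except for the last one, where $u'\le2u$. If $\omega>\rho$, there are $O(1)$ intervals, and $u$ is of order $1/k$. If $\omega=\rho$, there are $O(\log k)$ intervals. In both cases, the numbers $u^{\omega-\rho}$ sum to $O(Z_k)$. It is thus enough to prove that, uniformly over these intervals,
\begin{equation}
\label{eq:block}
\int_{(u,u']}f_k\,d\sigma=o(u^{\omega-\rho}).
\end{equation}
Note that $ku$ is bounded and that $k\sqrt u\to+\infty$, uniformly.

\paragraph{Condition (i).} Let $N=(\ell/u')^{1/\alpha}$ and $N'=(\ell/u)^{1/\alpha}\le2^{1/\alpha}N$. The set $\{i:\lambda_i\in(u,u']\}$ differs from $\{i:N<i\le N'\}$ by $o(N)$ indices, all of order $N$. Each of them contributes $O(u^{\omega-\rho}/N)$, so we may sum over the second set. On this set $ki^{-\alpha}$ is bounded, and therefore $k\lambda_i=k\ell i^{-\alpha}+o(1)$ and $k\sqrt{\lambda_i}=kg(i)+o(1)$. The integral in \eq{block} is then equal to
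\[
c\alpha\ell^{\omega-\rho}\sum_{N<i\le N'}i^{-1-\alpha(\omega-\rho)}e^{-k\ell i^{-\alpha}}e^{2\ii kg(i)}+o(u^{\omega-\rho}).
\]
The weight of $e^{2\ii kg(i)}$ is a product of two monotone sequences. Its maximum and its total variation are $O(u^{\omega-\rho}/N)$. Since $k^{\eps/2}\le N^\alpha\le k^{2-\eps/2}$ for $k$ large, Lemma~\ref{lem:sum} and summation by parts give \eq{block}.

\paragraph{Conditions (ii) and (iii).} For the measure $\lambda^{\omega-1}d\lambda$, an integration by parts gives
\[
\int_u^{u'}f_k(\lambda)\lambda^{\omega-1}d\lambda=2\int_{\sqrt u}^{\sqrt{u'}}x^{2\omega-2\rho-1}e^{-kx^2}e^{2\ii kx}dx=O\Big(\frac{u^{\omega-\rho}}{k\sqrt u}\Big)=o(u^{\omega-\rho}).
\]
It remains to integrate $f_k$ against $d\sigma-c\lambda^{\omega-1}d\lambda$. Under (ii), this measure has total variation $o(u^\omega)$ on $(u,u']$, while $|f_k|\le u^{-\rho}$. Under (iii), its distribution function is $o(u^{\omega+1/2})$ on $[u,u']$, while the maximum and the total variation of $f_k$ are $O(u^{-\rho}k\sqrt u)$. Integrating by parts, we get $o(ku\cdot u^{\omega-\rho})=o(u^{\omega-\rho})$. In both cases, \eq{block} follows.

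\section{Proof of Proposition~\ref{prop:density}}
\label{app:density}

The first claim follows from Lemma~\ref{lem:reduction} and $|R_k|\le1$. For the second, we adapt Wiener's computation of the mean square of the Fourier coefficients of a measure. For $N\le k<2N$, let
\[
U_k=\frac1{Z_N}\int_{\lambda>N^{-2}}\lambda^{-\rho}e^{-k\lambda+2\ii k\sqrt\lambda}d\sigma(\lambda).
\]
The ratio $Z_N/Z_k$ is bounded, and $\int_{(k^{-2},N^{-2}]}\lambda^{-\rho}d\sigma=O(N^{2\rho-2\omega})=o(Z_N)$. Hence $|R_k|\le C|U_k|+o(1)$.

For $\lambda,\lambda'\in(0,\gamma L]$, let $\zeta=\exp(-\lambda-\lambda'+2\ii(\sqrt\lambda-\sqrt{\lambda'}))$. Since $|\sqrt\lambda-\sqrt{\lambda'}|<\pi/2$, we have $|1-\zeta|\ge|\sin(\sqrt\lambda-\sqrt{\lambda'})|\ge\frac2\pi|\sqrt\lambda-\sqrt{\lambda'}|$. Expanding $|U_k|^2$ as a double integral and summing the geometric series in $\zeta$, we get
\[
\frac1N\sum_{k=N}^{2N-1}|U_k|^2\le\iint\min\Big\{1,\frac\pi{N|\sqrt\lambda-\sqrt{\lambda'}|}\Big\}dP_N(\lambda)dP_N(\lambda')\le\frac\pi A+\sup_{x}P_N\Big(|\sqrt\lambda-x|\le\frac AN\Big),
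\]
for every $A>0$. It remains to show that the supremum tends to zero when $A$ is fixed.

If $\omega>\rho$, the law of $\sqrt{N\lambda}$ under $P_N$ converges to a law without atoms, so the distribution functions converge uniformly. The event restricts this variable to an interval of length $2A/\sqrt N$, and its probability tends to zero uniformly in $x$. If $\omega=\rho$, let $y=\max\{1/N,x-A/N\}$. Under $P_N$, the event implies $\lambda\in[y^2,(1+2A)^2y^2]$, so its probability is at most $C(1+2A)^{2\rho}/Z_N$, which tends to zero.

Summing over dyadic blocks, the Ces\`aro means of $(a_k/\bar a_k-1)^2$ tend to zero. For a nonnegative sequence, this implies convergence to zero along a set of density one.

\section{Proof of Proposition~\ref{prop:converse}}
\label{app:converse}

\paragraph{A limiting kernel.} We set $b_k(\lambda)=0$ for $\lambda>\gamma L$, which does not change $a_k$. If $\omega<\rho$, let
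\[
d=2,\qquad f_N(x)=b_N(x/N^2)^2,\qquad\Phi(x)=\Lambda(\sqrt x)^2.
\]
If $\omega>\rho$, we average over $n=\lfloor N^{3/4}\rfloor$ iterations, and we let
\[
d=1,\qquad f_N(x)=\frac{N^\rho}n\sum_{k=N}^{N+n-1}b_k(x/N)^2,\qquad\Phi(x)=\kappa x^{-\rho}e^{-x}.
\]
By Lemma~\ref{lem:b}, $f_N\to\Phi$ locally uniformly on $(0,+\infty)$. In the second case, this uses that the cosines in \eq{osc} have average $O(\sqrt N/n)=o(1)$. By \eq{bound}, $f_N(x)$ is at most $C\min\{1,x^{-\rho}\}$ in the first case and $Cx^{-\rho}e^{-\tau x}$ in the second. The domination needed in Lemma~\ref{lem:scale} thus holds.

The Mellin transform $\widehat\Phi(s)=\int_0^{+\infty}\Phi(x)x^{s-1}dx$ is $M(s)$ in the first case and $\kappa\Gamma(s-\rho)$ in the second. It has no zero on the line $\re s=\omega$. In both cases, the assumption $a_k\sim\bar a_k$ gives
\begin{equation}
\label{eq:hyp}
N^{d\omega}\int f_N(N^d\lambda)\,d\sigma(\lambda)\to c\,\widehat\Phi(\omega).
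\end{equation}

\paragraph{Compactness.} The function $\Phi$ is positive on some interval $[x_0,4x_0]$. Since $f_N\ge0$, \eq{hyp} implies $\sigma([x_0N^{-d},4x_0N^{-d}])\le CN^{-d\omega}$ for $N$ large. Hence $\sigma((u,2u])\le Cu^\omega$ for $u$ small. Summing over dyadic intervals, and using that $\sigma$ is finite, we get $\sigma((0,u])\le Cu^\omega$ for all $u$. The measures $\sigma^u$ are thus vaguely relatively compact.

Let $u_j\to0$ be such that $\sigma^{u_j}\to\sigma_\infty$. Given $t>0$, choose integers $N_j$ such that $N_j^du_j\to t$. Lemma~\ref{lem:scale}, applied to the functions $x\mapsto f_{N_j}(N_j^du_jx)$, and \eq{hyp} give
\begin{equation}
\label{eq:conv}
t^\omega\int\Phi(tx)\,d\sigma_\infty(x)=c\,\widehat\Phi(\omega)\qquad\text{for all }t>0.
\end{equation}

\paragraph{Identification of the limit.} Let $\chi$ be the image of $x^{-\omega}d\sigma_\infty(x)-c\,dx/x$ under $x\mapsto\log x$. Its total variation on intervals of length one is uniformly bounded. The function $\Psi(y)=e^{\omega y}\Phi(e^y)$ decays exponentially at $\pm\infty$, and its Fourier transform $\xi\mapsto\widehat\Phi(\omega-\ii\xi)$ has no real zero. \eq{conv} states that $\int\Psi(s+y)d\chi(y)=0$ for all $s$.

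The convolution of $\chi$ with any compactly supported continuous function is bounded and continuous, and it satisfies the same equation. It is zero by Theorem~\ref{thm:wiener}. Thus $\chi=0$, and $\sigma^u\to cx^{\omega-1}dx$ vaguely when $u\to0$. This limit has no atoms, and $\sigma^u((0,x])\le Cx^\omega$ controls the mass near zero. We conclude that $u^{-\omega}\sigma((0,u])=\sigma^u((0,1])\to c/\omega$, which is \textbf{(A1)}.

\end{document}
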